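# An Approximation Scheme for Maximum Capture Problems under Huff and Generalized Extreme Value Models on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the maximum capture problem in competitive facility location can be approximated when utilities depend on distance. The known guarantee is the factor $1-1/e$ of the greedy heuristic. We show that the rate at which attraction decays with distance decides whether this factor can be improved. If the decay is at most polynomial, as in the Huff model, the problem has a deterministic polynomial-time approximation scheme on *every* metric space. The numbers of zones and facilities, the attractiveness of the sites and the strength of the competitors are arbitrary. Customers may follow any network generalized extreme value (GEV) model with a bounded number of nests and bounded scale parameters. In contrast, under exponential or stretched exponential decay, improving on $1-1/e$ is NP-hard. We also show that the bounds on the nests and scale parameters cannot be dropped, and that the exponent of the running time must depend on the accuracy.

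## 1. Introduction

In the maximum capture problem (MCP), a firm opens at most $C$ facilities in a market already served by competitors. Customers choose according to a random utility model, and the firm maximizes its expected demand. Benati and Hansen (2002) showed that the objective is submodular under the multinomial logit (MNL) model, and Dam, Ta and Mai (2022) extended this to all GEV models. The greedy heuristic therefore captures at least $1-1/e$ times the optimal demand (Nemhauser et al. 1978).

This argument ignores the feature that makes the MCP a location problem, namely that utilities come from distances. The classical specification is due to Huff (1964): a facility of attractiveness $A$ at distance $r$ has attraction $Ar^{-\lambda}$. It is natural to ask whether this structure allows near-optimal solutions in polynomial time. One would expect a negative answer on general networks, since maximum covering and $p$-median have no approximation schemes there unless P = NP. We show that the answer is positive.

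**Our contributions:** We give a deterministic polynomial-time approximation scheme (PTAS) for the MCP on an arbitrary metric space, provided that the decay function has bounded elasticity (Theorem 1). The result covers the Huff model and its nested, cross-nested and network GEV extensions with a bounded number of nests and bounded scale parameters. It needs no assumption of planarity or low dimension.

We also show that the bounds on the elasticity, the scale parameters and the number of nests are each necessary (Theorem 2). For the Box–Cox family of distance utilities this gives a dichotomy. The logarithm admits a PTAS, and for every other member the greedy guarantee is optimal (Corollary 1).

The proof rests on one observation. Where a network grows quickly, polynomial decay lets the many distant customers outweigh the nearby ones, so the nearby ones can be neglected. Where it grows slowly, it can be partitioned like a low-dimensional space. This yields a hierarchy of clusters whose distortion does not depend on the size of the network. We optimize over the hierarchy by dynamic programming, combining subclusters with a gradient-based local search. The running time has a very large exponent, so the result concerns approximability rather than practical computation.

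**Literature review:** Exact methods are available for the MNL model (Ljubić and Moreno 2018, Mai and Lodi 2020) and the cross-nested logit model (Le et al. 2024). Aboolian et al. (2007) obtain near-optimal solutions for Huff-type models through integer programming. None of these methods is known to run in polynomial time. He et al. (2026) study general decay functions, and their guarantees for the discrete problem are $1-1/e$ and its curvature refinement.

Approximation schemes are known for a constant number of customer segments (Désir et al. 2022) and for covering problems with planar structure (Chaplick et al. 2018). Bhore et al. (2026) give further results on geometric coverage. We are not aware of an earlier constant guarantee above $1-1/e$ for the Huff model on general networks.

Our proof uses several known tools:

- The random partition is due to Călinescu et al. (2005), and its analysis follows Mendel and Naor (2007).
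- We shift scales as in Hochbaum and Maass (1985), and derandomize by multiplicative weights as in Charikar et al. (1998).
- Dynamic programming over a random hierarchy follows Arora (1998) and Talwar (2004), who need bounded dimension.
- Guessing a sample of the optimal solution comes from Arora et al. (1999).
- The local search is a block version of the method of Frank and Wolfe (1956), close in spirit to the gradient phase of Dam et al. (2022).

**Paper outline:** Section 2 presents the model. Section 3 gives the approximation scheme, and Section 4 the hardness results. Section 5 concludes.

**Notation:** Vectors are in boldface and are compared coordinatewise. We write $\mathbf e_l$ for the $l$-th unit vector, $\circ$ for the coordinatewise product, and $[m]=\{1,\dots,m\}$.

## 2. Generalized Extreme Value Models and the Maximum Capture Problem

### 2.1. Generalized Extreme Value Models

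Let $I$ be the set of customer zones and $[m]$ the set of candidate sites. Zone $i$ has deterministic utility $v_{ij}$ for site $j$, and $Y^i_j=e^{v_{ij}}$. We use the network GEV models of Daly and Bierlaire (2006). There are $L$ nests with scale parameters $1=\mu_1\le\dots\le\mu_L\le\mu$. The generating function of zone $i$ is $G^i=G^i_1$, where

$$G^i_l(\mathbf Y)=\sum_{j\in[m]}\alpha_{lj}Y_j^{\mu_l}+\sum_{l'>l}\omega^i_{ll'}\,G^i_{l'}(\mathbf Y)^{\mu_l/\mu_{l'}}. \tag{1}$$

The coefficients $\alpha_{lj}$ and $\omega^i_{ll'}$ are arbitrary nonnegative numbers. The case $L=1$ is the MNL model. Nested and cross-nested logit models arise when only the first nest has subnests.

Call a function $\Phi:\mathbb R^L_+\to\mathbb R_+$ *admissible* if it is concave and nondecreasing, $\Phi(\mathbf 0)=0$, and $\Phi(\mathbf y+\mathbf z)-\Phi(\mathbf y)$ is nonincreasing in $\mathbf y$ for every $\mathbf z\ge\mathbf 0$.

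**Remark 1.** *An admissible function has the following properties.*

*(i) $\Phi(\mathbf y+\mathbf z)\le\Phi(\mathbf y)+\Phi(\mathbf z)$.*

*(ii) $\Phi(x\mathbf y)\ge x\Phi(\mathbf y)$ for $0\le x\le1$, and $\Phi(x\mathbf y)\le x\Phi(\mathbf y)$ for $x\ge1$.*

*(iii) $\mathbf y\mapsto\Phi(\mathbf y+\mathbf z)-\Phi(\mathbf z)$ is admissible for every $\mathbf z\ge\mathbf 0$.*

*(iv) If $\mathbf y\ge\mathbf u\ge\mathbf 0$, $\mathbf y'\ge\mathbf 0$ and $|\mathbf y'-\mathbf y|\le x\mathbf u$ with $x\ge0$, then $|\Phi(\mathbf y')-\Phi(\mathbf y)|\le x\Phi(\mathbf u)$.*

Properties (i)–(iii) are immediate. For (iv), the function $\psi(x)=\Phi(\mathbf y+x\mathbf u)$ is concave on $[-1,\infty)$, and $\psi(0)-\psi(-1)\le\Phi(\mathbf u)$ by (i). Hence $\psi(x)-\psi(0)\le x\Phi(\mathbf u)$, and $\psi(0)-\psi(-x)\le x\Phi(\mathbf u)$ when $x\le1$. When $x>1$, use $\Phi(\mathbf y)\le\Phi(\mathbf y'+x\mathbf u)\le\Phi(\mathbf y')+x\Phi(\mathbf u)$.

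### 2.2. The Maximum Capture Problem

Let $q_i$ be the demand of zone $i$, and normalize the attraction of the competitors to one. The MCP is

$$\max_{S\subseteq[m],\,|S|\le C}\ \sum_{i\in I}q_i\frac{G^i(\mathbf Y^i|S)}{1+G^i(\mathbf Y^i|S)}, \tag{2}$$

where $\mathbf Y^i|S$ is $\mathbf Y^i$ with the entries outside $S$ set to zero.

The zones and sites form a set $X$ of $n$ points. The distances $d$ on $X$ are symmetric and satisfy the triangle inequality, and $d_{ij}>0$ for each zone $i$ and site $j$. We assume that

$$Y^i_j=b_iA_j\,g(d_{ij}). \tag{3}$$

Here $A_j>0$ is the attractiveness of site $j$, $1/b_i>0$ is the strength of the competitors in zone $i$, and the *decay function* $g$ is positive and nonincreasing.

We say that $g$ has *elasticity at most $\lambda$* if

$$g(xr)\ge x^{-\lambda}g(r)\qquad\text{for all }x\ge1,\ r>0.$$

Examples are $r^{-\lambda}$, $(1+r)^{-\lambda}$ and $1/(1+r^\lambda)$. The Huff model is the MNL model with $g(r)=r^{-\lambda}$.

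We solve a more general problem. Each site has a weight vector $\mathbf a_j\in\mathbb R_+^L$, each zone has an admissible function $\Phi_i$, and $\mathbf g=(g_1,\dots,g_L)$ is a vector of decay functions. The problem is

$$\max_{|S|\le C}\ f(S)=\sum_{i\in I}\Phi_i\Big(\sum_{j\in S}\mathbf w_{ij}\Big),\qquad \mathbf w_{ij}=\mathbf a_j\circ\mathbf g(d_{ij}). \tag{4}$$

The function $f$ is monotone and submodular.

**Proposition 1.** *If $g$ has elasticity at most $\lambda$, then (1)–(3) is an instance of (4) in which every $g_l$ has elasticity at most $\lambda\mu$.*

*Proof:* Put $a_{jl}=\alpha_{lj}A_j^{\mu_l}$ and $g_l=g^{\mu_l}$. The first sum in (1) becomes $b_i^{\mu_l}y_l$, where $\mathbf y=\sum_{j\in S}\mathbf w_{ij}$.

Coordinates and nonnegative combinations of admissible functions are admissible. So is $\psi(\Phi(\cdot))$, when $\Phi$ is admissible and $\psi$ is concave and nondecreasing with $\psi(0)=0$. Indeed, as $\mathbf y$ increases, the interval $[\Phi(\mathbf y),\Phi(\mathbf y+\mathbf z)]$ moves right and does not get longer, so the increment of $\psi$ over it does not increase. Apply these rules to the powers in (1), and then to $x\mapsto q_ix/(1+x)$. ∎

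We write $\mathbf a(S)=\sum_{j\in S}\mathbf a_j$. Coordinates in which all weights vanish are deleted, and $\underline a_l$ is the smallest positive $a_{jl}$.

Let $N$ be the input length. Arithmetic operations and function evaluations have unit cost. We use only that $n\le N$ and that ratios of positive distances, and of positive weights, are at most $2^{N^{O(1)}}$.

## 3. Maximum Capture Problem under Polynomial Decay

This section proves our main result.

**Theorem 1 (Approximation scheme).** *Fix $L$, $\lambda$ and $\varepsilon\in(0,1)$. For every instance of (4) whose decay functions have elasticity at most $\lambda$, a deterministic polynomial-time algorithm finds a feasible set of value at least $1-\varepsilon$ times the optimum. In particular, for fixed $L$, $\lambda$ and $\mu$, the MCP (1)–(3) with elasticity at most $\lambda$ has a PTAS on arbitrary metric spaces.*

In Sections 3.1 and 3.2 we fix $\eta\in(0,1/2]$ and assume that

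$$f(\{j\})\le1\quad\text{for all }j\in[m]. \tag{5}$$

Under (5), we match the value of any set $O$ up to an additive error of $16L\eta|O|$. Section 3.3 turns this into a relative guarantee.

### 3.1. Hierarchical Decomposition

For a positive integer $H$, put

$$P=\lceil1/\eta\rceil,\quad K=3H+4,\quad B=2K^2,\quad M=B^P,\quad \Lambda=4(4K)^\lambda,\quad \zeta=\eta M^{-\lambda}.$$

We take the least $H$ for which

$$(1+2/K)^\lambda\le1+\eta\qquad\text{and}\qquad\Big(\frac{\eta^2\zeta}{L\Lambda}\Big)^{1/H}\ge1-\eta. \tag{6}$$

It exists because $\Lambda/\zeta$ grows only polynomially in $H$. All these constants depend only on $L$, $\lambda$ and $\eta$.

**Levels.** Let $d_{\min}$ be the least distance between a zone and a site. Choose $o$ uniformly from $[P]$ and put

$$\rho_t=d_{\min}B^{-o-1}M^t,\qquad\Delta_t=2K\rho_t.$$

Let $\tau$ be the first index for which $\rho_\tau$ is at least the diameter of $X$. Then $\tau=N^{O(1)}$.

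A zone–site pair $(i,j)$ has *level* $t\in[\tau]$ if $B\rho_{t-1}<d_{ij}\le\rho_t$. In that case

$$\Delta_{t-1}<d_{ij}/K\qquad\text{and}\qquad\rho_t\le Md_{ij}. \tag{7}$$

A pair has no level only when $\lceil\log_B(d_{ij}/\rho_0)\rceil\equiv1\pmod P$. This has probability at most $\eta$.

**Hierarchies.** A *hierarchy* is a sequence of successively coarser partitions of $X$, from the singletons at level $0$ to $\{X\}$ at level $\tau+1$. The parts at level $t$, called *clusters*, must have diameter at most $\Delta_t$.

If a cluster $U$ first appears at level $t\ge1$, its *children* are the level-$(t-1)$ clusters inside it. For distinct children $c,c'$, put

$$d(c,c')=\max\Big\{\Delta_{t-1},\ \max_{p\in c,\,p'\in c'}d_{pp'}\Big\}\in[\Delta_t/M,\ \Delta_t].$$

Given a set of sites $O$, we round up the distance between a zone $i$ and a site $j\in O$ as follows. Let $U$ be the smallest cluster containing both.

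- If $O$ meets at least two children of $U$, put $\tilde d_{ij}=d(c,c')$, where $i\in c$ and $j\in c'$.
- Otherwise, put $\tilde d_{ij}=\max_{p\in U'}d_{ip}$, where $U'$ is the smallest cluster containing $O\cap U$.

Thus $\tilde d_{ij}\ge d_{ij}$, and $\tilde d_{ij}$ depends on $O$ only through $O\cap U$. Let $\tilde f(O)\le f(O)$ be the value of $O$ under these distances. The second rule keeps a distance accurate even when its endpoints are joined at a much higher level. This is what allows arbitrary site weights.

**Importance of a site.** Fix $t\in[\tau]$. For a site $p$, put

$$\varphi_{pl}(a,r)=\sum_{i:\,d_{ip}\le r}\Phi_i\big(a\,g_l(\rho_t)\,\mathbf e_l\big).$$

Consider the numbers $0,\underline a_l,2\underline a_l,4\underline a_l,\dots$, up to the first that is at least $a_l([m])$. Let $\hat a_{pl}$ be the largest of them with $\varphi_{pl}(\hat a_{pl},3K\rho_t)\le\Lambda$. The *importance* of $p$ at level $t$ is

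$$\pi_{pt}=\sum_{l\in[L]}\varphi_{pl}(\hat a_{pl},2\rho_t).$$

We also put

$$\sigma_{jt}=\sum_{i:\ \rho_t<d_{ij}\le4K\rho_t}\Phi_i(\mathbf w_{ij}).$$

These annuli are disjoint for different $t$, so $\sum_t\sigma_{jt}\le1$ by (5).

The next proposition says that important sites are sparse, and that little is at stake near an unimportant site.

**Proposition 2 (Importance).** *(a) If the sites of a set $Z$ are more than $4\rho_t$ apart and lie within $K\rho_t$ of one point, then $\sum_{p\in Z}\pi_{pt}\le L\Lambda$.*

*(b) Let $T$ be a set of sites of diameter at most $\rho_t$, and let $p\in T$ have $\pi_{pt}\le1$. Then*

$$\sum_{i\in I}\Phi_i\Big(\sum_{j\in T:\ (i,j)\text{ has level }t}\mathbf w_{ij}\Big)\le M^\lambda\pi_{pt}\Big(1+\sum_{j\in T}\sigma_{jt}\Big).$$

*Proof:* Write $\rho=\rho_t$.

(a) Fix $l$, and let $p_0\in Z$ maximize $\hat a_{pl}$. The balls of radius $2\rho$ around the sites of $Z$ are disjoint and lie within $3K\rho$ of $p_0$. Hence

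$$\sum_{p\in Z}\varphi_{pl}(\hat a_{pl},2\rho)\le\varphi_{p_0l}(\hat a_{p_0l},3K\rho)\le\Lambda.$$

Now sum over $l$.

(b) Every zone that contributes lies within $2\rho$ of $p$. By (7) and Remark 1, the left side is at most $M^\lambda\sum_l\varphi_{pl}(a_l(T),2\rho)$. Fix $l$ and write $\hat a=\hat a_{pl}$. It suffices to show that

$$\varphi_{pl}(a_l(T),2\rho)\le\varphi_{pl}(\hat a,2\rho)\Big(1+\sum_{j\in T}\sigma_{jt}\Big). \tag{8}$$

This is clear if $a_l(T)\le\hat a$, so assume $a_l(T)>\hat a$.

If $j\in T$ and $d_{ip}\le3K\rho$, then $d_{ij}\le4K\rho$, and therefore

$$\Phi_i\big(a_{jl}\,g_l(\rho)\,\mathbf e_l\big)\le(4K)^\lambda\Phi_i(\mathbf w_{ij}). \tag{9}$$

With (5), this gives $\varphi_{pl}(2a_{jl},3K\rho)\le\Lambda$. Hence $\hat a\ge a_{jl}$ for every $j\in T$. In particular $\hat a>0$.

Since $\hat a<a_l([m])$, the number $2\hat a$ was considered and rejected. Thus $\varphi_{pl}(\hat a,3K\rho)>\Lambda/2$.

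Let $\psi(a)=\varphi_{pl}(a,3K\rho)-\varphi_{pl}(a,2\rho)$. This is a sum of concave functions vanishing at $0$, and $\psi(\hat a)>\Lambda/2-1\ge(4K)^\lambda$. Every zone counted in $\psi$ is at distance more than $\rho$ from every $j\in T$. By (9) and concavity,

$$(4K)^\lambda\sigma_{jt}\ge\psi(a_{jl})\ge\frac{a_{jl}}{\hat a}\,\psi(\hat a)\ge\frac{a_{jl}}{\hat a}(4K)^\lambda.$$

So $a_l(T)/\hat a\le\sum_{j\in T}\sigma_{jt}$, and (8) follows from Remark 1(ii). ∎

We now construct the hierarchy. Given $o$, the random choices at different levels are independent.

> **Algorithm 1: Random hierarchy.** Start from the singletons. For $t=1,\dots,\tau$:
>
> 1. Scan the sites with $\pi_{pt}>0$ in nonincreasing order of importance. Make a site a *center* if it is more than $4\rho_t$ from all earlier centers of this level.
> 2. Order the centers by drawing them without replacement, with probabilities proportional to $\pi_{pt}$.
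> 3. Choose $r_t$ uniformly from $\{(3x+2)\rho_t:x\in[H]\}$.
> 4. Assign each level-$(t-1)$ cluster to the first center within $r_t$ of one of its points, if there is one. Merge the clusters assigned to the same center, and keep the others unchanged.
>
> Add $\{X\}$ as level $\tau+1$.

Since $\Delta_{t-1}\le\rho_t$, a merged cluster has diameter at most $2(r_t+\rho_t)\le\Delta_t$.

Call site $j$ *padded* at level $t$ if there is a center within $r_t+2\rho_t$ of $j$, and the first such center is within $r_t-\rho_t$ of $j$. In that case every level-$(t-1)$ cluster with a point within $\rho_t$ of $j$ is assigned to this center. So the level-$t$ cluster of $j$ contains all points within $\rho_t$ of $j$.

Call $(j,t)$ *unlucky* if, for some $t'\in[t,\tau]$, site $j$ is padded at none of the levels $t,\dots,t'$ although $\pi_{jt}+\dots+\pi_{jt'}\ge\zeta$.

The *loss* $\ell_j\in[0,1]$ is the sum of $\Phi_i(\mathbf w_{ij})$ over the zones $i$ such that $(i,j)$ has no level, or has a level $t$ with $(j,t)$ unlucky.

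**Proposition 3 (Expected loss).** *Every site satisfies $\mathbb E[\ell_j]\le2\eta$.*

*Proof:* Condition on $o$. It suffices to show that each $(j,t)$ is unlucky with probability at most $\eta$.

Suppose that $\pi_{jt}>0$. Let $\Pi(r)$ be the total importance of the level-$t$ centers within $r$ of $j$. Step 1 gives $\Pi(4\rho_t)\ge\pi_{jt}$, and Proposition 2(a) gives $\Pi(K\rho_t)\le L\Lambda$. By the inequality of arithmetic and geometric means and (6), the probability that $j$ is padded at level $t$ is

$$\frac1H\sum_{x=1}^H\frac{\Pi((3x+1)\rho_t)}{\Pi((3x+4)\rho_t)}\ \ge\ \Big(\frac{\pi_{jt}}{L\Lambda}\Big)^{1/H}\ \ge\ (1-\eta)\min\Big\{1,\frac{\pi_{jt}}{\eta^2\zeta}\Big\}. \tag{10}$$

The last bound is trivial when $\pi_{jt}=0$.

Let $t'$ be least with $\pi_{jt}+\dots+\pi_{jt'}\ge\zeta$. If there is no such $t'$, then $(j,t)$ is never unlucky. If some term of the sum is at least $\eta^2\zeta$, then $j$ is padded at that level with probability at least $1-\eta$. Otherwise the probabilities (10) sum to at least $(1-\eta)/\eta^2\ge1/\eta$. By independence, all these levels then fail with probability at most $e^{-1/\eta}\le\eta$. ∎

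The next bound holds for every outcome of Algorithm 1 and every set of sites.

**Proposition 4 (Rounded value).** *Every $O\subseteq[m]$ satisfies*

$$\tilde f(O)\ge f(O)-\sum_{j\in O}\ell_j-6\eta|O|.$$

*Proof:* Call a pair $(i,j)$ with $j\in O$ *accurate* if $\tilde d_{ij}\le(1+2/K)d_{ij}$. Call it *residual* if it is neither accurate nor counted in $\ell_j$.

A *group* is a nonempty intersection of $O$ with a cluster. Any two groups are nested or disjoint, so there are fewer than $2|O|$ groups. For a group $T$, let $t_T$ be the last level at which some cluster meets $O$ exactly in $T$.

Let $(i,j)$ be a residual pair of level $t$, and let $c$ be the level-$(t-1)$ cluster of $j$. We assign the pair to the group $T=O\cap c$. Then $t\le t_T+1$, and $i\notin c$ by (7). We make two observations.

- *Site $j$ is not padded at level $t$.* Otherwise $i$ and $j$ are first joined at level $t$. Either rounding rule then gives $\tilde d_{ij}\le d_{ij}+2\Delta_{t-1}$, and the pair is accurate by (7).
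- *Site $j$ is not padded at any level in $[t,t_T]$.* Otherwise the smallest cluster $U$ containing $i$ and $j$ satisfies $O\cap U=T\subseteq c\subsetneq U$. The second rule applies with $U'\subseteq c$. It gives $\tilde d_{ij}\le d_{ij}+\Delta_{t-1}$, so the pair is again accurate.

Let $\mathcal R_T$ be the set of levels of the residual pairs assigned to $T$, and put $\pi_{Tt}=\min_{j\in T}\pi_{jt}$. For a residual pair of level $t$, the pair $(j,t)$ is not unlucky. The first observation therefore gives $\pi_{Tt}<\zeta$ for all $t\in\mathcal R_T$.

Apply the second observation to a pair of least level assigned to $T$. It shows that the numbers $\pi_{Tt}$ with $t\in\mathcal R_T$ and $t\le t_T$ sum to less than $\zeta$. Only the level $t_T+1$ remains, so

$$\sum_{t\in\mathcal R_T}\pi_{Tt}<2\zeta.$$

In each zone, split $\sum_{j\in O}\mathbf w_{ij}$ into the accurate pairs, the other pairs counted in the losses, and the residual pairs collected by group and level. By Remark 1, (6) and Proposition 2(b),

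$$f(O)\le(1+\eta)\tilde f(O)+\sum_{j\in O}\ell_j+M^\lambda\sum_T\sum_{t\in\mathcal R_T}\pi_{Tt}\Big(1+\sum_{j\in T}\sigma_{jt}\Big).$$

Each $\sigma_{jt}$ occurs at most once, because $j$ and $t$ determine $T$. The last term is therefore at most $M^\lambda\zeta(4|O|+|O|)=5\eta|O|$. Finally, $\tilde f(O)\le f(O)\le|O|$. ∎

The losses do not depend on $O$, which lets us remove the randomness.

**Proposition 5 (Derandomization).** *In polynomial time one can construct a list of hierarchies such that, for every $O\subseteq[m]$, one of them satisfies $\tilde f(O)\ge f(O)-11\eta|O|$.*

*Proof:* Given numbers $x_j\ge0$, we can find an outcome with $\sum_jx_j\ell_j\le2\eta\sum_jx_j$ by the method of conditional expectations. We fix $o$, then the radii, and then the centers one draw at a time. Once $o$ and the radii are fixed, the conditional probability that a site is padded at a level is $0$, $1$, or one of the ratios in (10). The levels are independent, so all the conditional expectations can be computed in polynomial time.

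Start from $x_j=1$ and repeat this for $Q=\lceil\eta^{-1}\ln(2m)\rceil$ rounds, multiplying $x_j$ by $1+\ell_j\ge2^{\ell_j}$ after each round. At the end, $\sum_jx_j\le me^{2\eta Q}\le e^{3\eta Q}$. So the average loss of each site over the rounds is at most $3\eta/\ln2\le5\eta$. For each $O$, some round has $\sum_{j\in O}\ell_j\le5\eta|O|$, and Proposition 4 applies. ∎

### 3.2. Dynamic Programming with Gradient-based Local Search

We now optimize over a fixed hierarchy. The difficulty is that a cluster may have many children, all of which interact.

**Proposition 6 (Optimization over a hierarchy).** *Put $R=2M^\lambda$ and $s=\lceil LR^2/\eta^2\rceil$. In time $N^{O(L^2s)}$ one can compute a list of sets such that, for every $O\subseteq[m]$, some listed set $S$ satisfies $|S|\le|O|$ and $f(S)\ge\tilde f(O)-5L\eta|O|$.*

*Proof:* For a cluster $U$, a set of sites $S\subseteq U$ and an outside attraction $\mathbf h\in\mathbb R^L_+$, define

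$$F_U(S,\mathbf h)=\sum_{i\in I\cap U}\Phi_i\Big(\mathbf h+\sum_{j\in S}\mathbf w_{ij}\Big),\qquad E_U(S)=\sum_{i\in I\cap U}\sum_{j\in S}\Phi_i(\mathbf w_{ij}).$$

Let $\tilde F_U$ be $F_U$ with the rounded distances $\tilde d$.

Put $\delta=\eta/(4n^2)$ and $\chi=1-2\delta$. The *grid* consists of $0$ and the integer powers of $1-\delta$. Let $\overline y_l=a_l([m])\,g_l(\Delta_0)$, and let $\underline y_l$ be $\underline a_l\,g_l(\Delta_{\tau+1})/4$ rounded down to the grid. A vector $\mathbf h$ is *in range* for $U$ if each $h_l$ is $0$ or lies in $[\underline y_l,\ \mathrm{depth}(U)\,\overline y_l]$. The cluster tree has height less than $n$, and each range used below contains $N^{O(1)}$ grid numbers.

For each cluster $U$, of height $k$ say, we construct a list $\mathcal L_U$ of sets of sites in $U$ with the following property. For every set of sites $O\subseteq U$ and every $\mathbf h$ in range, some $S\in\mathcal L_U$ satisfies

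$$|S|\le|O|,\qquad\mathbf a(S)\ge\chi^k\mathbf a(O),\qquad F_U(S,\mathbf h)\ge\chi^{2k^2}\tilde F_U(O,\mathbf h)-4L\eta E_U(O). \tag{11}$$

At the root we take $\mathbf h=\mathbf 0$. Since $\chi^{2n^2}\ge1-\eta$ and $\tilde f(O)\le E_X(O)\le|O|$, this proves the proposition.

For a singleton cluster, we list all its sets of sites. For $k\ge1$ we generate candidates and then prune them. For each size bound, each grid vector of lower bounds on $\mathbf a(S)$, and each grid vector $\mathbf h$ in range, we keep a candidate that maximizes $F_U(S,\mathbf h)$ subject to these bounds. Positive lower bounds are needed only between $\underline a_l/4$ and $a_l([m])$. The pruned list has size $N^{O(L)}$.

Rounding down to the grid loses a factor of at most $1-\delta$. So it suffices to generate, for each $O$ and each grid vector $\mathbf h$ in range, a candidate with $|S|\le|O|$ and

$$\mathbf a(S)\ge(1-\delta)\chi^{k-1}\mathbf a(O),\qquad F_U(S,\mathbf h)\ge\chi^{2k^2-1}\tilde F_U(O,\mathbf h)-4L\eta E_U(O). \tag{12}$$

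The candidates include $\emptyset$ and all sets listed for proper subclusters of $U$. Suppose that a nonempty $O$ lies in one child. Let $U'$ be the smallest cluster containing $O$, and take $S\in\mathcal L_{U'}$ from (11). Each zone $i\in U\setminus U'$ receives attraction at least $\chi^{k-1}\mathbf a(O)\circ\mathbf g(\max_{p\in U'}d_{ip})$ from $S$. This is $\chi^{k-1}$ times its rounded attraction from $O$, so (12) holds.

Now suppose that $O$ meets at least two children, and let $U$ first appear at level $t$. For children $c\neq c'$ put $\kappa_{cc'l}=g_l(d(c,c'))$, which lies between $g_l(\Delta_t)$ and $M^\lambda g_l(\Delta_t)$. Put $\kappa_{ccl}=0$.

A *plan* $\mathbf z$ gives each child $c$ a size $z_{c0}$ and weights $z_{c1},\dots,z_{cL}$. A set $S_c\subseteq c$ *meets* $\mathbf z_c$ if $|S_c|\le z_{c0}$ and $a_l(S_c)\ge z_{cl}$ for all $l\in[L]$. Define the linear map

$$\gamma_{cl}(\mathbf z)=\sum_{c'}\kappa_{cc'l}\,z_{c'l}.$$

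Let $\mathbf z^O$ record the sizes and weights of the sets $O_c=O\cap c$. Whenever each $S_c$ meets $\mathbf z_c$, we have

$$F_U\Big(\bigcup_cS_c,\mathbf h\Big)\ge\sum_cF_c\big(S_c,\mathbf h+\boldsymbol\gamma_c(\mathbf z)\big),\qquad\tilde F_U(O,\mathbf h)=\sum_c\tilde F_c\big(O_c,\mathbf h+\boldsymbol\gamma_c(\mathbf z^O)\big). \tag{13}$$

Steps 1–3 below extract a bounded number of parameters from $O$. The algorithm tries all their values and runs Step 4 for each guess.

*Step 1: Rounding the plan.* For each $l$, let $c_l$ be a child that maximizes $z^O_{cl}$. Put $W_l=\chi^{k-1}\sum_{c\ne c_l}z^O_{cl}$, and let $\nu_l$ be $\delta W_l/(nR)$ rounded down to the grid.

Define a plan $\mathbf z^*$ with the same sizes as $\mathbf z^O$. Its weight $z^*_{cl}$ is $\chi^{k-1}z^O_{cl}$, rounded down to the grid if $c=c_l$ and to a multiple of $\nu_l$ otherwise. Put

$$W^*_l=\sum_{c\ne c_l}z^*_{cl},\qquad u_l=W_l^*\,g_l(\Delta_t)/2.$$

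Then $(1-\delta)W_l\le W^*_l\le W_l$, so the total weight of $\mathbf z^*$ is at least $(1-\delta)\chi^{k-1}\mathbf a(O)$.

By the choice of $c_l$, every child has $\chi^{k-1}\gamma_{cl}(\mathbf z^O)\ge W_l\,g_l(\Delta_t)$. Rounding the entry of $c_l$ loses at most a fraction $\delta$ of the left side. Rounding the other entries loses at most $n\nu_lM^\lambda g_l(\Delta_t)\le\delta W_l\,g_l(\Delta_t)$. Hence

$$\boldsymbol\gamma_c(\mathbf z^O)\ge\boldsymbol\gamma_c(\mathbf z^*)\ge\chi^k\boldsymbol\gamma_c(\mathbf z^O)\ge\mathbf u. \tag{14}$$

Put $D_c=\sum_{i\in I\cap c}\Phi_i(\mathbf u)$ and $D=\sum_cD_c$. For a zone $i\in c$, (14) gives $\mathbf u\le\sum_{j\in O\setminus c}\mathbf w_{ij}$. By Remark 1(i),

$$D+\sum_cE_c(O_c)\le E_U(O). \tag{15}$$

This inequality keeps the errors from accumulating over the levels. We measure errors in the seminorm

$$\|\boldsymbol\xi\|^2=\sum_cD_c\sum_{l:\,u_l>0}(\xi_{cl}/u_l)^2,$$

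and write $\langle\cdot,\cdot\rangle$ for the associated bilinear form.

*Step 2: Runs.* Fix an order of the children, and mark $c_1,\dots,c_L$. For each $l$ with $W^*_l>0$, also mark the children at which the running sum of $z^*_{cl}$ over $c\ne c_l$ first reaches $W_l^*/s,\ 2W_l^*/s,\dots,W_l^*$.

The unmarked children form at most $L(s+1)+1\le2Ls$ maximal consecutive *runs*. On each run, the $l$-th weights of $\mathbf z^*$ sum to at most $W^*_l/s$.

Call a plan $\mathbf z$ *feasible* if the following hold:

- It agrees with $\mathbf z^*$ on the marked children and has the same totals as $\mathbf z^*$ on each run.
- On the runs, its sizes are nonnegative integers and its $l$-th weights are nonnegative multiples of $\nu_l$.
- Each $\mathbf z_c$ is met by some set in $\mathcal L_c$.

The plan $\mathbf z^*$ is feasible by induction.

Since $W_l^*\le2nR\nu_l/\delta$, the partial sums along a run take $N^{O(L)}$ values. Any sum of functions of the individual $\mathbf z_c$ can therefore be maximized over the feasible choices on a run, by the standard knapsack recursion.

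*Step 3: Target attractions.* For each $l$ with $W_l^*>0$, draw $s$ children $c_{l1},\dots,c_{ls}$ other than $c_l$ independently, with probabilities $z^*_{cl}/W^*_l$. Define

$$\hat\gamma_{cl}=\max\Big\{u_l,\ \kappa_{cc_ll}\,z^*_{c_ll}+\frac{W^*_l}{s}\sum_{x=1}^s\kappa_{c\,c_{lx}\,l}\Big\}.$$

If $W_l^*=0$, omit the sum. In that case $\hat\gamma_{cl}=\gamma_{cl}(\mathbf z)$ for every feasible $\mathbf z$.

The second argument of the maximum has mean $\gamma_{cl}(\mathbf z^*)$ and variance at most $R^2u_l^2/s$. By (14), taking the maximum does not increase the error. Hence some sample satisfies

$$\|\hat{\boldsymbol\gamma}-\boldsymbol\gamma(\mathbf z^*)\|^2\le DLR^2/s\le\eta^2D. \tag{16}$$

Fix such a sample. Each positive $\hat\gamma_{cl}$ lies in $[\underline y_l,\overline y_l]$, so $\mathbf h+\hat{\boldsymbol\gamma}_c$ is in range for $c$.

Since $\hat{\boldsymbol\gamma}_c\ge\mathbf u$, Remark 1(iv) and the Cauchy–Schwarz inequality give

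$$\sum_c\Big|F_c\big(S_c,\mathbf h+\boldsymbol\gamma_c(\mathbf z)\big)-F_c\big(S_c,\mathbf h+\hat{\boldsymbol\gamma}_c\big)\Big|\le\sqrt D\,\|\boldsymbol\gamma(\mathbf z)-\hat{\boldsymbol\gamma}\| \tag{17}$$

for all feasible $\mathbf z$ and all sets $S_c\subseteq c$. The same bound holds for $\tilde F_c$.

*Step 4: Local search.* Let $V_c(\mathbf z_c)$ be the largest value of $F_c(S_c,\mathbf h+\hat{\boldsymbol\gamma}_c)$ over the sets $S_c\in\mathcal L_c$ that meet $\mathbf z_c$. We approximately maximize

$$\Psi(\mathbf z)=\sum_cV_c(\mathbf z_c)-\frac1{2\eta}\|\boldsymbol\gamma(\mathbf z)-\hat{\boldsymbol\gamma}\|^2$$

over the feasible plans. Linearizing the penalty at $\mathbf z$ gives the gain

$$\Gamma_{\mathbf z}(\mathbf z')=\sum_c\big(V_c(\mathbf z'_c)-V_c(\mathbf z_c)\big)-\frac1\eta\big\langle\boldsymbol\gamma(\mathbf z)-\hat{\boldsymbol\gamma},\ \boldsymbol\gamma(\mathbf z'-\mathbf z)\big\rangle.$$

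The gain is a sum of functions of the individual $\mathbf z'_c$, and

$$\Psi(\mathbf z')-\Psi(\mathbf z)=\Gamma_{\mathbf z}(\mathbf z')-\frac1{2\eta}\|\boldsymbol\gamma(\mathbf z'-\mathbf z)\|^2. \tag{18}$$

Start from a feasible plan that maximizes $\sum_cV_c$. While a feasible change on a single run has gain greater than $\eta D/s$, make that change. Step 2 shows how to find it.

A change on one run alters each $\gamma_{cl}$ by at most $Ru_l/s$. The term subtracted in (18) is then at most $\eta D/(2s)$, so each move increases $\Psi$ by more than $\eta D/(2s)$.

For a feasible $\mathbf z$, both $\gamma_{cl}(\mathbf z)$ and $\hat\gamma_{cl}$ exceed $\kappa_{cc_ll}z^*_{c_ll}$ by an amount in $[0,Ru_l]$. The initial plan is therefore within $DLR^2/(2\eta)\le\eta sD/2$ of the maximum of $\Psi$. So the search stops after at most $s^2$ moves.

At the final plan $\mathbf z$, the gain $\Gamma_{\mathbf z}(\mathbf z^*)$ is a sum of at most $2Ls$ gains of single-run changes. By (18),

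$$\Psi(\mathbf z)\ge\Psi(\mathbf z^*)-2L\eta D. \tag{19}$$

*Step 5: The candidate.* Let $S$ be the union of the sets that attain $V_c(\mathbf z_c)$. The plan $\mathbf z$ has the same totals as $\mathbf z^*$, so $|S|\le|O|$ and the weight bound in (12) holds.

We use (13), (17), the inequality $\sqrt D\,x\le x^2/(2\eta)+\eta D/2$, and then (19) and (16). This gives

$$F_U(S,\mathbf h)\ge\Psi(\mathbf z)-\frac{\eta D}2\ge\sum_cV_c(\mathbf z^*_c)-(2L+1)\eta D.$$

By induction,

$$\sum_cV_c(\mathbf z^*_c)\ge\chi^{2(k-1)^2}\sum_c\tilde F_c(O_c,\mathbf h+\hat{\boldsymbol\gamma}_c)-4L\eta\sum_cE_c(O_c).$$

By (17), (16), (14) and (13),

$$\sum_c\tilde F_c(O_c,\mathbf h+\hat{\boldsymbol\gamma}_c)\ge\chi^k\tilde F_U(O,\mathbf h)-\eta D.$$

Now $2(k-1)^2+k\le2k^2-1$ and $2L+2\le4L$. Combining the three bounds with (15) proves (12).

A guess consists of the $c_l$, the $\nu_l$, the marked children and their entries in $\mathbf z^*$, the totals on the runs, and the sample. These are $O(L^2s)$ items, each with $N^{O(1)}$ possible values, and they determine everything used in Step 4. We discard a guess if it has no feasible plan or needs more than $s^2$ moves. The running time follows. ∎

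### 3.3. The Approximation Algorithm

A short greedy phase makes every remaining site small compared with the optimum. This converts the additive error into a relative one.

> **Algorithm 2: Approximation scheme.** If $C<4/\varepsilon$, enumerate all feasible sets. Otherwise:
>
> 1. Build a set $S_0$ by $C_0=\lceil\varepsilon C/4\rceil$ greedy steps. Let $\theta$ be the largest remaining marginal gain. If $\theta=0$, return $S_0$.
> 2. On the remaining sites, define $f'(S)=\big(f(S_0\cup S)-f(S_0)\big)/\theta$. Put $\eta=\varepsilon^2/(128L)$.
> 3. Construct the hierarchies of Proposition 5 for $f'$, and apply Proposition 6 to each.
> 4. Return the best set $S_0\cup S$ over all listed $S$ with $|S|\le C-C_0$.

*Proof of Theorem 1:* We may assume $4/\varepsilon\le C\le m$, so that $C_0\le\varepsilon C/2$. Let $f^*$ be the optimal value. If $\theta=0$, then $S_0$ is optimal by submodularity. Otherwise, $f'$ has the form (4) by Remark 1(iii), and it satisfies (5).

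Greedy gains are nonincreasing, so $\theta\le f^*/C_0$ and hence $\theta C\le4f^*/\varepsilon$.

By submodularity, an optimal set has a subset $O'$ of at most $C-C_0$ sites with

$$f(O')\ge(1-C_0/C)f^*\ge(1-\varepsilon/2)f^*.$$

Put $O=O'\setminus S_0$. Propositions 5 and 6 provide a listed set $S$ with $|S|\le C-C_0$ and $f'(S)\ge f'(O)-16L\eta|O|$. Therefore

$$f(S_0\cup S)\ge f(S_0\cup O')-16L\eta\,\theta C\ge\Big(1-\frac\varepsilon2\Big)f^*-\frac{\varepsilon^2}8\cdot\frac{4f^*}\varepsilon=(1-\varepsilon)f^*.$$

The running time is $N^{O(L^2s)}$, where $s$ depends only on $L$, $\lambda$ and $\varepsilon$. The statement about the MCP follows from Proposition 1. ∎

Problem (4) also covers mixed logit models with explicitly listed draws, provided that the distance exponent takes a bounded number of bounded values and only $b_i$ varies otherwise. Each value of the exponent gets its own coordinate, and $\Phi_i$ averages over the draws.

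## 4. Hardness Results

We now show that the three bounds in Theorem 1 are necessary. The reductions are direct, and they start from two known results. Given a family of subsets of a universe and a choice of $C$ of them, let $N_x$ be the number of chosen subsets that contain element $x$.

- Feige (1998): for every $\delta>0$, it is NP-hard to distinguish instances in which $C$ subsets cover the universe from instances in which any $C$ subsets cover at most a fraction $1-1/e+\delta$.
- Barman et al. (2021), applied to the square root: it is NP-hard to approximate the maximum of $\sum_xw_x\sqrt{N_x}$, for given weights $w_x\ge0$, within any constant factor above $\mathbb E\sqrt Z<0.78$. Here $Z$ is Poisson with mean one.

**Theorem 2 (Hardness).** *Let $A_j=1$ for all sites. It is NP-hard to approximate the MCP within any constant factor above the following values.*

*(i) $1-1/e$, under the MNL model, if for each integer $k$ a distance $r$ with $g(r)\ge k\,g(2r)$ can be computed in time polynomial in $k$. The same holds for the Huff model when $\lambda$ is part of the input.*

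*(ii) $1-(1-2^{-\lambda})/e$, for $g(r)=r^{-\lambda}$ with fixed $\lambda>0$ and $L=2$, when $\mu$ is part of the input.*

*(iii) $0.78$, for any $g$, one zone and $\mu=2$, when $L$ is part of the input.*

*Proof:* For (i) and (ii), create a zone of unit demand for each element and a site for each subset. A site is at distance $r$ from the zones it contains, and all other distances between distinct points are $2r$. This is a metric.

(i) Choose $r$, or $\lambda$ in the Huff case, so that $g(r)\ge C\delta^{-2}g(2r)$. Put $b_i=1/(\delta g(r))$. A covered zone contributes between $1/(1+\delta)$ and $1$, and an uncovered zone contributes at most $\delta$. Feige's gap is preserved up to $O(\delta)$.

(ii) Put $r=1$ and $b_i=\delta$. Place all sites in the second nest, with $C^{1/\mu_2}\le1+\delta$. Then $G^i(\mathbf Y^i|S)$ is within a factor $1+\delta$ of $\max_{j\in S}Y^i_j$. Up to a factor $1+O(\delta)$, a covered zone contributes $\delta$ and an uncovered zone contributes $2^{-\lambda}\delta$. Feige's gap gives the stated ratio.

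(iii) Put all sites at distance $1$ from a single zone. For each element $x$, create a nest of scale $2$ and weight $w_x$ that holds the subsets containing $x$. Then $G=b\,g(1)\sum_xw_x\sqrt{N_x}$. Choose $b$ so that $G\le\delta$ for every set. The captured share is then within a factor $1+\delta$ of $G$. ∎

Suppose that $g$ is differentiable and that $-rg'(r)/g(r)$ is nondecreasing. Then either this quantity is bounded, or $g(r)/g(2r)\to\infty$. So, apart from the computability condition, Theorems 1 and 2(i) classify all such decay functions under the MNL model. For the Box–Cox family the classification is complete.

**Corollary 1 (Dichotomy).** *Fix $\beta>0$ and $\xi\in\mathbb R$. Consider the MNL model with*

$$v_{ij}=\ln(b_iA_j)-\beta\,\frac{d_{ij}^{\,\xi}-1}{\xi},$$

*where the fraction means $\ln d_{ij}$ when $\xi=0$. If $\xi=0$, the MCP has a PTAS. If $\xi\ne0$, no polynomial-time algorithm has a constant guarantee above $1-1/e$ unless P = NP.*

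*Proof:* The case $\xi=0$ is the Huff model. If $\xi\ne0$, then $\ln(g(r)/g(2r))=\beta r^\xi(2^\xi-1)/\xi$ is a positive multiple of $r^\xi$, and Theorem 2(i) applies. ∎

Finally, the exponent in Theorem 1 cannot be made independent of $\varepsilon$.

**Proposition 7.** *Fix $\lambda>0$. Unless FPT = W[1], the Huff MCP has no approximation scheme with running time $T(\varepsilon)N^{O(1)}$ for a computable function $T$.*

*Proof:* We reduce from the W[1]-hard problem of finding a clique with one vertex in each of $k$ color classes (Fellows et al. 2009). Using a Hadamard code, give each vertex $v$ a set $Q_v\subseteq[J]$ such that $|Q_v\setminus Q_{v'}|=J/4$ for $v\ne v'$. Here $J$ is linear in the number of vertices.

The universe consists of blocks of $J$ elements. There is a *selector* block for each color and for each unordered pair of distinct colors. There is a *test* block for each ordered pair of distinct colors. The subsets are as follows.

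- A vertex $v$ of color $a$ covers selector $a$, and covers $Q_v$ in each test block $(a,a')$.
- An edge $vv'$ with colors $a,a'$ covers selector $\{a,a'\}$. It also covers the complement of $Q_v$ in block $(a,a')$ and the complement of $Q_{v'}$ in block $(a',a)$.

Put $C=k+\binom k2$. A clique covers every element exactly once. Any other choice of $C$ subsets misses a selector or leaves $J/4$ elements of a test block uncovered. Since there are at most $2k^2$ blocks, it leaves at least a fraction $1/(8k^2)$ of the universe uncovered.

Create a site with $A_j=1$ for each subset, and two zones $x^+$ and $x^-$ for each element $x$. Zone $x^+$ is at distance $1$ from the sites that contain $x$, and zone $x^-$ is at distance $1$ from the other sites. All remaining distances are $2$.

Put $\xi=1-2^{-\lambda}$. With $C$ sites open, the sums $\sum_jd_{ij}^{-\lambda}$ at the two zones are $2^{-\lambda}C+\xi N_x$ and $C-\xi N_x$. Let $q_\pm\le C$ be their values at $N_x=1$. Give the zones demands $q_\pm$ and put $b_\pm=1/q_\pm$.

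Then $G=1+y_\pm$ with $y_\pm=\pm\xi(N_x-1)/q_\pm$, and the captured demand is

$$q_\pm\Big(\frac12+\frac{y_\pm}4-\frac{y_\pm^2}{4(2+y_\pm)}\Big).$$

The linear terms of the two zones cancel. Together they yield at most $(q_++q_-)/2\le C$, with equality when $N_x=1$. They yield at least $\xi^2/(8C)$ less when $N_x=0$. Any accuracy $\varepsilon<\xi^2/(64k^2C^2)$ therefore decides whether the clique exists. ∎

## 5. Conclusion

We have shown that the approximability of the maximum capture problem on general networks is governed by the distance decay. Under polynomial decay, including the Huff model with arbitrary attractiveness, there is a PTAS for every network GEV model with a bounded number of nests and bounded scale parameters. Under exponential decay, the greedy guarantee is optimal unless P = NP.

Several questions remain open. The exponent of our running time is exponential in $1/\varepsilon^2$, up to logarithmic factors, and we do not know its true order. Our proof uses the cardinality constraint and does not cover site-dependent opening costs. Finally, Theorem 2(iii) uses overlapping nests, so the nested logit model with an unbounded number of disjoint nests is not settled.
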